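\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\mathcal{A}_\bot}
\newcommand{\val}{\mathcal{V}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Step Bound for Non-Deterministic Strategy Iteration on Binary Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a simpler proof of a theorem by Luttenberger \cite{Lut08}: if each of the $n$ nodes of player $0$ in a parity game has at most two successors, then strategy iteration with non-deterministic strategies and the heuristic ``all profitable switches'' stops within $3\cdot 1.724^n$ steps. As in \cite{Lut08}, player $0$ may escape to a sink, and the initial strategy must admit no cycle won by player $1$.

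The original proof balances two counting arguments against each other. We replace both by one random experiment: delete some edges of player $0$, and ask between which two consecutive strategies of the iteration the remaining edges fall. Under the same assumptions this gives the better bound $2\varphi^n+(n^2+n+1)/2$, where $\varphi=1.618\ldots$ is the golden ratio.
\end{abstract}

\section{Introduction}

In a parity game two players, $0$ and $1$, move a token through a finite directed graph whose nodes are colored by natural numbers. Player $0$ wins if the highest color seen infinitely often is even. Strategy iteration solves such a game by valuating a strategy of player $0$, reading off the edges which look better than those in use, and switching to some of them until none is left.

V\"oge and Jurdzi\'nski \cite{VJ00} gave such an algorithm directly for parity games. Bj\"orklund, Sandberg, and Vorobyov \cite{BSV04} introduced a sink to which player $0$ may escape, and Schewe \cite{Sch08} showed how to find the best combination of switches in every step. Luttenberger \cite{Lut08} described Schewe's algorithm by means of \emph{non-deterministic} strategies, which may keep several edges at a node. The next strategy then consists of all edges which are at least as good as the current choice.

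For arenas in which each of the $n$ nodes of player $0$ has at most two successors, Theorem~5.4 of \cite{Lut08} bounds the number of steps by $3\cdot1.724^n$. Its proof adapts the analysis of policy iteration by Mansour and Singh \cite{MS99}. Steps with many switchable nodes are rare because each skips many deterministic strategies. Steps with few switchable nodes are rare because no set of switchable nodes occurs twice. The threshold between the two cases is optimized numerically. We know of no other proof of this theorem. Casares and Ohlmann \cite{CO21} simplify the presentation of a variant of the algorithm, but their bound depends on the edge weights.

Much faster algorithms for parity games have been found since \cite{CJKLS17}, and recent preprints report polynomial time (see \cite{Com26} and the references there). These results do not bound the length of the iteration considered here, and Friedmann \cite{Fri11} has shown that Schewe's algorithm can need exponentially many steps.

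In this article we prove the theorem by a single argument. Let $\sigma_0,\sigma_1,\ldots$ be the strategies of the iteration, and let $m_i$ be the number of nodes at which $\sigma_i$ can be strictly improved. We delete at random at most one edge at every node of player $0$. Suppose that $\sigma_i$ keeps an edge at every node, while all its strict improvements are deleted. Then the remaining edges are worth at least as much as $\sigma_{i-1}$ and at most as much as $\sigma_i$, so this can happen for at most two indices $i$ at once. On the other hand, apart from at most $n+1$ steps affected by the sink, it happens with probability at least $\varphi^{-n+m_{i-1}-m_i}$, where $\varphi=(1+\sqrt5)/2$. The differences $m_{i-1}-m_i$ telescope, and we obtain $O(\varphi^n)$ steps.

Bounding the size of a family by attaching almost disjoint events to its members is a classical idea, see Lubell \cite{Lub66} and Tuza \cite{Tuz87}. Events which ask a random sample to keep certain elements and to avoid the conflicting ones are familiar from Clarkson and Shor \cite{CS89}. Our contribution is the choice of the events and the telescoping. The algorithm and the facts in Sections~3 and~4 are those of \cite{Lut08} and its predecessors. We prove these facts again, so that no outside result is used.

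\paragraph{Organization:} Sections~2 and~3 fix the notation. Section~4 describes the algorithm. Section~5 proves the bound and compares the proof with the earlier one. The proofs of the three basic lemmas of Section~4 are in the appendix.

\section{Preliminaries}

A \emph{parity game arena} $\A$ consists of a finite directed graph $(V,E)$ without dead ends, a partition $V=V_0\uplus V_1$ into the nodes of the two players, and a coloring $c:V\to\{0,\ldots,d-1\}$. Throughout, $n:=|V_0|$. For a set $F$ of edges we write $sF:=\{t\mid (s,t)\in F\}$. The arena is \emph{binary} if $|sE|\le2$ for all $s\in V_0$. The nodes of player $1$ are not restricted.

A \emph{play} is a maximal path. An infinite play is won by player $i$ if the highest color occurring infinitely often has parity $i$. A cycle is \emph{$i$-dominated} if its highest color has parity $i$. An infinite play won by player $i$ contains an $i$-dominated cycle. Hence a player wins every infinite play in a graph all of whose cycles he dominates.

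\section{Escape Arenas}

The \emph{escape arena} $\Ab$ has an additional node $\bot\notin V$ without successors, and an \emph{escape edge} $(s,\bot)$ for every $s\in V_0$. We call the edges in $E$ \emph{ordinary}. Let $E_i$ be the set of edges of $\Ab$ which start in $V_i$. An \emph{$i$-strategy} is a set $\sigma\subseteq E_i$ with $s\sigma\ne\emptyset$ for all $s\in V_i$. By a \emph{strategy} we mean a $0$-strategy.

Plays are compared by their color profiles \cite{VJ00,BSV03}. For $p\ne q$ in $\Z^d$, with coordinates $0,\ldots,d-1$, let $k$ be the highest coordinate in which they differ, and put $p\prec q$ if $(-1)^kp_k<(-1)^kq_k$. This total order is compatible with addition. We adjoin a least element $-\infty$ and a greatest element $\infty$, both unchanged by adding vectors.

For $s\in V$ let $\wp(s)$ be the unit vector in coordinate $c(s)$, and let $\wp(\bot):=0$. The \emph{profile} $\wp(\pi)$ of a finite path or cycle $\pi$ is the sum of $\wp$ over its nodes. An infinite play has profile $\infty$ if player $0$ wins it, and $-\infty$ otherwise. Looking at the highest color of a cycle, we get:

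\begin{fact}\label{fact:cycle}
A $0$-dominated cycle has profile $\succ0$, and a $1$-dominated cycle has profile $\prec0$.
\end{fact}

\section{Strategy Improvement}

We identify a set of edges with the subgraph of $\Ab$ it defines, and we compare maps node by node.

\begin{definition}\label{def:val}
A strategy $\sigma$ is \emph{reasonable} if all cycles in $\sigma\cup E_1$ are $0$-dominated. For such a $\sigma$ and a $1$-strategy $\tau$ let
\[
\val_{\sigma,\tau}(s):=\max\{\wp(\pi)\mid \pi\text{ is a play from $s$ in }\sigma\cup\tau\}.
\]
The \emph{valuation} of $\sigma$ is given by $\val_\sigma(s):=\min_\tau\val_{\sigma,\tau}(s)$.
\end{definition}

The maximum exists and is not $-\infty$: either there is an infinite play from $s$, which has profile $\infty$, or there are only finitely many plays from $s$. Note that $\val_\sigma(\bot)=0$. The usual initial strategy $V_0\times\{\bot\}$ is reasonable provided that no $1$-dominated cycle lies within $V_1$, which is a standing assumption in \cite{Lut08}.

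Valuations can be estimated edge by edge:

\begin{lemma}\label{lem:sum}
Let $\sigma$ be reasonable, $\tau$ a $1$-strategy, and $x:V\cup\{\bot\}\to\Z^d\cup\{\infty\}$ a map with $x(\bot)=0$.
\begin{enumerate}
\item[(a)] If $x(s)\preceq\wp(s)+x(t)$ for all $(s,t)\in\sigma\cup\tau$, then $x\preceq\val_{\sigma,\tau}$.
\item[(b)] If $x(s)\succeq\wp(s)+x(t)$ for all $(s,t)\in\sigma\cup\tau$, then $x\succeq\val_{\sigma,\tau}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:local}
For every reasonable $\sigma$ we have
\[
\val_\sigma(s)=\wp(s)+
\begin{cases}
\max_{t\in s\sigma}\val_\sigma(t) & \text{if } s\in V_0,\\
\min_{t\in sE}\val_\sigma(t) & \text{if } s\in V_1.
\end{cases}
\]
\end{lemma}

\begin{definition}
The \emph{improvements} and the \emph{strict improvements} of a reasonable $\sigma$ are
\begin{align*}
I_\sigma&:=\{(s,t)\in E_0\mid \val_\sigma(s)\preceq\wp(s)+\val_\sigma(t)\},\\
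S_\sigma&:=\{(s,t)\in E_0\mid \val_\sigma(s)\prec\wp(s)+\val_\sigma(t)\}.
\end{align*}
At nodes which are already won we add no new edges, and so we put
\[
\sigma^+:=\{(s,t)\in I_\sigma\mid \val_\sigma(s)\prec\infty\text{ or }(s,t)\in\sigma\}.
\]
A \emph{direct improvement} of $\sigma$ is a strategy contained in $\sigma^+$.
\end{definition}

Clearly $S_\sigma\subseteq\sigma^+$. By Lemma~\ref{lem:local} no edge of $\sigma$ is a strict improvement, and an edge of $\sigma$ which attains the maximum there belongs to $\sigma^+$. Thus
\begin{equation}\label{eq:size}
\sigma\cap S_\sigma=\emptyset
\qquad\text{and}\qquad
|s\sigma^+|\ge|sS_\sigma|+1\quad\text{for all } s\in V_0.
\end{equation}
In particular, $\sigma^+$ is a strategy.

\begin{lemma}\label{lem:compare}
Let $\sigma$ be reasonable.
\begin{enumerate}
\item[(a)] Every direct improvement $\rho$ of $\sigma$ is reasonable, and $\val_\sigma\preceq\val_\rho$. The inequality is strict at every node at which an edge of $\rho\cap S_\sigma$ starts.
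\item[(b)] Every reasonable $\rho$ with $\rho\cap S_\sigma=\emptyset$ satisfies $\val_\rho\preceq\val_\sigma$.
\item[(c)] If $S_\sigma=\emptyset$, then in $\A$ player $0$ wins all nodes $s$ with $\val_\sigma(s)=\infty$ by moving along $\sigma\cap\sigma^+$, and player $1$ wins all other nodes.
\end{enumerate}
\end{lemma}

In view of (b) and (c), a reasonable strategy without strict improvements is called an \emph{optimal winning strategy}.

\subsection{All Profitable Switches}

Starting from a reasonable $\sigma_0$, the heuristic ``all profitable switches'' puts $\sigma_{i+1}:=\sigma_i^+$ as long as $\sigma_i$ has a strict improvement. We abbreviate $\val_i:=\val_{\sigma_i}$ and $S_i:=S_{\sigma_i}$. By Lemma~\ref{lem:compare}(a) all $\sigma_i$ are reasonable, and
\begin{equation}\label{eq:mono}
\val_i\preceq\val_{i+1},\qquad\text{with }\val_i(s)\prec\val_{i+1}(s)\text{ whenever }sS_i\ne\emptyset.
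\end{equation}
No strategy is repeated, so the iteration ends in an optimal winning strategy $\sigma_\ell$. We call $\ell$ the \emph{number of improvement steps}.

If $\val_0(s)\prec\wp(s)$ for some $s\in V_0$, then $(s,\bot)\in\sigma_1$. Lemma~\ref{lem:local} and (\ref{eq:mono}) therefore give
\begin{equation}\label{eq:escape}
\val_i(s)\succeq\wp(s)\qquad\text{for all $s\in V_0$ and $i\ge1$.}
\end{equation}
In other words, for $i\ge1$ all edges in $S_i$ are ordinary.

\begin{remark}\label{rem:literal}
In \cite{Lut08} the successor of $\sigma$ is all of $I_\sigma$. This set may close a $1$-dominated cycle among the nodes which are already won, and we use $\sigma^+$ only to prevent this. Appendix~\ref{app:example} shows that both versions produce the same valuations and the same number of steps. Our bound thus holds for both.
\end{remark}

\section{Bound on the Number of Improvement Steps}

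Recall that $\varphi=(1+\sqrt5)/2$ satisfies $1-\varphi^{-2}=\varphi^{-1}$.

\begin{theorem}\label{thm:main}
Let $\A$ be a binary parity game arena in which player $0$ has $n$ nodes. Starting from any reasonable strategy in $\Ab$, the heuristic ``all profitable switches'' reaches an optimal winning strategy after
\[
\ell\ \le\ 2\varphi^n+\frac{n^2+n+1}{2}\ <\ 3\cdot1.724^n
\]
improvement steps.
\end{theorem}

The escape edge is not counted among the two edges allowed at a node. The theorem therefore also covers the narrower reading of \cite[Theorem~5.4]{Lut08} in which it is counted.

We may assume $\ell\ge2$. By a \emph{step} we mean an index $i\in\{2,\ldots,\ell\}$.

Choose a random set $D\subseteq E_0$ of \emph{deleted} edges as follows. Independently at every node of $V_0$, delete \emph{at most one} edge, in such a way that each ordinary edge is deleted with probability $\varphi^{-2}$ and the escape edge is never deleted. This is possible because $2\varphi^{-2}<1$. For every step $i$ consider the event
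\[
A_i:\qquad S_i\subseteq D,\quad\text{and $\sigma_i\setminus D$ is a strategy.}
\]

\begin{lemma}\label{lem:two}
At most two of the events $A_i$ occur simultaneously. Hence $\sum_i\Pr[A_i]\le2$.
\end{lemma}

\begin{proof}
Suppose that $A_i$ and $A_j$ occur, where $i<j$. Then $\rho:=\sigma_j\setminus D$ is a direct improvement of $\sigma_{j-1}$ which is disjoint from $S_i$. Lemma~\ref{lem:compare}(a) and (b) give
\[
\val_{j-1}\preceq\val_\rho\preceq\val_i .
\]
By (\ref{eq:mono}) this forces $j=i+1$.
\end{proof}

Put $k_i(s):=|sS_i|$, and let $m_i$ be the number of nodes $s\in V_0$ with $k_i(s)>0$. Call a step $i$ \emph{regular} if every node with $k_i(s)>0$ has $k_i(s)=1$ and $k_{i-1}(s)=0$.

\begin{lemma}\label{lem:prob}
If step $i$ is regular, then $\Pr[A_i]\ge\varphi^{-n+m_{i-1}-m_i}$.
\end{lemma}

\begin{proof}
The event $A_i$ imposes one condition at each $s\in V_0$: all edges of $S_i$ at $s$ are deleted, and some edge of $\sigma_i$ at $s$ survives. These conditions are independent. There are three kinds of nodes.
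\begin{itemize}
\item At $m_{i-1}$ nodes, $k_{i-1}(s)>0$ and $k_i(s)=0$. Here $|s\sigma_i|\ge2$ by (\ref{eq:size}), so the condition always holds.
\item At $m_i$ nodes, $k_{i-1}(s)=0$ and $k_i(s)=1$. The strict improvement is ordinary by (\ref{eq:escape}), and it is not in $\sigma_i$. The condition holds if this edge is the deleted one, which has probability $\varphi^{-2}$.
\item At the remaining nodes, $k_i(s)=0$. It suffices that one fixed edge of $\sigma_i$ survives, which has probability at least $1-\varphi^{-2}=\varphi^{-1}$.
\end{itemize}
Thus $\Pr[A_i]\ge\varphi^{-2m_i}\cdot\varphi^{-(n-m_{i-1}-m_i)}$.
\end{proof}

Only the escape edges can make a step irregular, and each of them does so at most once:

\begin{lemma}\label{lem:irregular}
At most $n$ steps are irregular.
\end{lemma}

\begin{proof}
If step $i$ is irregular, some node $s$ has $k_i(s)\ge1$ and $k_{i-1}(s)+k_i(s)\ge2$. By (\ref{eq:size}) the disjoint sets $s\sigma_i$ and $sS_i$ together have at least $k_{i-1}(s)+k_i(s)+1$ elements. As $s$ has at most three successors in $\Ab$, they contain all of them, and $k_{i-1}(s)+k_i(s)=2$.

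Since $\bot\notin sS_i$, we get $(s,\bot)\in\sigma_i=\sigma_{i-1}^+$, and so $\val_{i-1}(s)\preceq\wp(s)\preceq\val_1(s)$. Now (\ref{eq:mono}) shows that $k_j(s)=0$ for $1\le j\le i-2$. Hence $i$ is the first index with $k_1(s)+\cdots+k_i(s)=2$, so $s$ determines $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give step $i$ the weight $w_i:=1+(m_{i-1}-m_i)/2$. As $m_1\ge1$ and $m_\ell=0$, the total weight is at least $\ell-\frac12$.

For every integer $t$ we have $1+t/2\le\varphi^t$. (For $t\ge0$ use Bernoulli's inequality, for $t=-1$ use $\varphi<2$, and for $t\le-2$ the left side is not positive.) So a regular step has $w_i\le\varphi^n\Pr[A_i]$ by Lemma~\ref{lem:prob}. An irregular step has $m_i\ge1$, and thus $w_i\le(n+1)/2$. With Lemmas~\ref{lem:two} and~\ref{lem:irregular} we obtain
\[
\ell-\frac12\ \le\ \sum_{i=2}^{\ell}w_i\ \le\ 2\varphi^n+\frac{n(n+1)}2 ,
\]
which is the first inequality.

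For $n=0,1,2,3$ our bound is at most $2.5$, $4.8$, $8.8$, $15$, while $3\cdot1.724^n$ is at least $3$, $5.1$, $8.9$, $15.3$. For $n\ge3$, passing from $n$ to $n+1$ multiplies each of the two summands of our bound by less than $5/3<1.724$. This gives the second inequality.
\end{proof}

\subsection{Comparison with the Proof by Luttenberger}

Both proofs use the statements of Lemma~\ref{lem:compare}. From there, the proof in \cite{Lut08} takes four further steps. It (i) replaces the $\sigma_i$ by equivalent deterministic strategies, (ii) counts the deterministic strategies skipped in each step, (iii) shows by an exchange argument from \cite{MS99} that the sets of switchable nodes are pairwise distinct, and (iv) estimates a sum of binomial coefficients and solves a transcendental equation to balance (ii) against (iii).

None of these is needed above. The only comparison of strategies in our count is the displayed line of Lemma~\ref{lem:two}, and everything else is checked one node at a time. The smaller base comes from a property which the earlier count does not use: a node which has just been improved keeps two edges, and therefore survives any deletion. Lemma~\ref{lem:irregular} has no counterpart in \cite{Lut08}, where only two choices per node are counted. It is what allows the escape as a third choice.

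The groundwork is shorter as well. In \cite{Lut08}, statement (b) of Lemma~\ref{lem:compare} is obtained by passing to a subarena and constructing a best strategy there. Here it follows at once from Lemmas~\ref{lem:sum} and~\ref{lem:local}. We need neither attractors, nor the convergence of the Bellman--Ford iteration, nor the determinacy of parity games.

\begin{remark}
Bases close to $\varphi$ are known for other algorithms, such as the Fibonacci Seesaw on unique sink orientations \cite{SW01} and batch-switching policy iteration with two actions per state \cite{KMG16}. Hansen and Zwick conjectured a Fibonacci bound for ``all profitable switches'' with \emph{deterministic} strategies, see the discussion in \cite{GHDJ14}. Our proof does not apply to that algorithm, since the first case in Lemma~\ref{lem:prob} needs both edges to be kept.
\end{remark}

\section{Conclusions}

We bounded the length of non-deterministic strategy iteration with ``all profitable switches'' on binary arenas by deleting edges at random. One outcome of the experiment can fit at most two steps, while a regular step $i$ is fitted with probability at least $\varphi^{-n+m_{i-1}-m_i}$. This proves the bound $3\cdot1.724^n$ of \cite{Lut08} for every reasonable initial strategy, and lowers its base to $\varphi$. We do not know whether this base is optimal.

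\begin{thebibliography}{99}

\bibitem{BSV03}
H.~Bj\"orklund, S.~Sandberg, and S.~Vorobyov.
A discrete subexponential algorithm for parity games.
In \emph{STACS'03}, LNCS 2607, pages 663--674. Springer, 2003.

\bibitem{BSV04}
H.~Bj\"orklund, S.~Sandberg, and S.~Vorobyov.
A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games.
In \emph{MFCS'04}, LNCS 3153, pages 673--685. Springer, 2004.

\bibitem{CJKLS17}
C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li, and F.~Stephan.
Deciding parity games in quasipolynomial time.
In \emph{STOC'17}, pages 252--263, 2017.

\bibitem{CO21}
A.~Casares and P.~Ohlmann.
Fast value iteration for energy games.
arXiv:2110.07346, 2021.

\bibitem{CS89}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem{Com26}
C.~Comin.
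Explicit strongly polynomial bounds for mean-payoff and parity games.
arXiv:2612.09645, 2026.

\bibitem{Fri11}
O.~Friedmann.
An exponential lower bound for the latest deterministic strategy iteration algorithms.
\emph{Logical Methods in Computer Science}, 7(3), 2011.

\bibitem{GHDJ14}
B.~Gerencs\'er, R.~Hollanders, J.-C. Delvenne, and R.~M. Jungers.
A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations.
arXiv:1407.4293, 2014.

\bibitem{KMG16}
S.~Kalyanakrishnan, U.~Mall, and R.~Goyal.
Batch-switching policy iteration.
In \emph{IJCAI'16}, 2016.

\bibitem{Lub66}
D.~Lubell.
A short proof of Sperner's lemma.
\emph{Journal of Combinatorial Theory}, 1:299, 1966.

\bibitem{Lut08}
M.~Luttenberger.
Strategy iteration using non-deterministic strategies for solving parity games.
arXiv:0806.2923, 2008.

\bibitem{MS99}
Y.~Mansour and S.~Singh.
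On the complexity of policy iteration.
In \emph{UAI'99}, 1999.

\bibitem{Sch08}
S.~Schewe.
An optimal strategy improvement algorithm for solving parity and payoff games.
In \emph{CSL'08}, LNCS 5213, pages 369--384. Springer, 2008.

\bibitem{SW01}
T.~Szab\'o and E.~Welzl.
Unique sink orientations of cubes.
In \emph{FOCS'01}, 2001.

\bibitem{Tuz87}
Zs.~Tuza.
Inequalities for two set systems with prescribed intersections.
\emph{Graphs and Combinatorics}, 3:75--80, 1987.

\bibitem{VJ00}
J.~V\"oge and M.~Jurdzi\'nski.
A discrete strategy improvement algorithm for solving parity games.
In \emph{CAV'00}, LNCS 1855. Springer, 2000.

\end{thebibliography}

\appendix

\section{Example: Improvements at Nodes Already Won}\label{app:example}

Let player $0$ own a node $u$ of color $1$ and a node $v$ of color $2$, with edges $(u,u)$, $(u,v)$, $(v,v)$. The strategy $\sigma=\{(u,v),(v,v)\}$ is reasonable and gives both nodes the value $\infty$. So $I_\sigma$ contains the $1$-dominated loop $(u,u)$, whereas $\sigma^+=\sigma$.

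Such edges never affect the iteration. Let $\sigma$ be any reasonable strategy, apply the formulas of Definition~\ref{def:val} to $I_\sigma$, and fix a $1$-strategy $\tau$. Every play in $\sigma^+\cup\tau$ is a play in $I_\sigma\cup\tau$. Any other play in $I_\sigma\cup\tau$ first leaves $\sigma^+\cup\tau$ at a node $s$ with $\val_\sigma(s)=\infty$. By Lemma~\ref{lem:compare}(a) we have $\val_{\sigma^+,\tau}(s)=\infty$, so the part of the play up to that point extends to a play of profile $\infty$ in $\sigma^+\cup\tau$. Hence the two maxima agree, and $\val_{I_\sigma}=\val_{\sigma^+}$.

The sets $I_\sigma$ and $S_\sigma$ depend only on $\val_\sigma$. By induction, the two iterations of Remark~\ref{rem:literal} therefore have the same valuations and stop at the same time.

\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Chaining the inequalities along a finite play $\pi$ from $s$ to $\bot$ gives $x(s)\preceq\wp(\pi)$ in case (a), and $x(s)\succeq\wp(\pi)$ in case (b). Infinite plays have profile $\infty$, so (a) follows.

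In (b) we may assume that $x(s)$ is finite. Then $x$ is finite at all nodes reachable from $s$ in $\sigma\cup\tau$. Summing the inequalities around a reachable cycle would show that its profile is $\preceq0$, which is impossible by Fact~\ref{fact:cycle} since $\sigma$ is reasonable. So all plays from $s$ are finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Splitting off the first move of a play shows that for every $\tau$ and every $s\in V$
\begin{equation}\label{eq:first}
\val_{\sigma,\tau}(s)=\wp(s)+\max\{\val_{\sigma,\tau}(t)\mid(s,t)\in\sigma\cup\tau\}.
\end{equation}
Write $x:=\val_\sigma$, and let $\tau^*$ pick at every node of $V_1$ one successor with least $x$. Given $s\in V$, choose $\tau$ with $x(s)=\val_{\sigma,\tau}(s)$. From (\ref{eq:first}) and $\val_{\sigma,\tau}\succeq x$ we get $x(s)\succeq\wp(s)+x(t)$ for all $t\in s(\sigma\cup\tau)$. By the choice of $\tau^*$, the same holds for all $t\in s(\sigma\cup\tau^*)$. Lemma~\ref{lem:sum}(b) now gives $x\succeq\val_{\sigma,\tau^*}$, so $x=\val_{\sigma,\tau^*}$. The claim is (\ref{eq:first}) for $\tau^*$.
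\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $x=\val_\sigma$ and $\tau^*$ be as in the preceding proof. Lemma~\ref{lem:local} and the definitions give
\begin{align}
x(s)&\preceq\wp(s)+x(t)&&\text{for all }(s,t)\in\sigma^+\cup E_1,\label{eq:up}\\
x(s)&\succeq\wp(s)+x(t)&&\text{for all }(s,t)\in(E_0\setminus S_\sigma)\cup\tau^*.\label{eq:down}
\end{align}
Put $W:=\{s\mid x(s)=\infty\}$. No edge in (\ref{eq:up}) leaves $W$, and no edge in (\ref{eq:down}) enters $W$ from outside.

(a) A cycle in $\rho\cup E_1$ lies either inside $W$ or outside $W$. In the first case it is a cycle in $\sigma\cup E_1$, by the definition of $\sigma^+$. In the second case summing (\ref{eq:up}) shows that its profile is $\succeq0$. In both cases it is $0$-dominated, so $\rho$ is reasonable. Lemma~\ref{lem:sum}(a), applied to $\rho$ and every $\tau$, yields $x\preceq\val_\rho$. For $(s,t)\in\rho\cap S_\sigma$ we obtain, using Lemma~\ref{lem:local} for $\rho$,
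\[
x(s)\prec\wp(s)+x(t)\preceq\wp(s)+\val_\rho(t)\preceq\val_\rho(s).
\]

(b) By (\ref{eq:down}) and Lemma~\ref{lem:sum}(b) we have $x\succeq\val_{\rho,\tau^*}\succeq\val_\rho$.

(c) A play from $W$ in $(\sigma\cap\sigma^+)\cup E_1$ stays in $W$. It is thus an infinite play of $\A$, and player $0$ wins it because $\sigma$ is reasonable. If $S_\sigma=\emptyset$, then (\ref{eq:down}) holds on all of $E_0\cup\tau^*$. A play of $\A$ which starts outside $W$ and follows $\tau^*$ then stays outside $W$, and summing (\ref{eq:down}) shows that each of its cycles has profile $\preceq0$. By Fact~\ref{fact:cycle} these cycles are $1$-dominated, so player $1$ wins the play.
\end{proof}

\end{document}
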